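\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{A short proof of the characterization of intergenerational geometric transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Algaba, Moreno-Ternero, R\'emila and Solal (2026) consider rules that
reallocate non-negative summable streams of income among generations indexed by
the integers. They prove that the \textit{geometric} rules are exactly those
satisfying feasibility, scale invariance, independence of a future income,
consistency and continuity (in the taxicab norm). We give a short and
self-contained proof of this theorem, in which both implications come from one
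first-order recursion. The proof also shows that continuity can be dropped if
independence is required with respect to the whole future stream.

\medskip
\noindent\textbf{Key words}: geometric rules, infinite streams, disposable
income, consistency.
\end{abstract}

\section{Introduction}

What one generation owes to the next is an old question, whose axiomatic study
goes back to the work of Koopmans (1960) and Diamond (1965) on ranking infinite
utility streams. Algaba et al.\ (2026) ask instead how an infinite stream of
\textit{income} should be redistributed, when there is neither a first nor a
last generation. Their main theorem says that five axioms (\textit{feasibility},
\textit{scale invariance}, \textit{independence of a future income},
\textit{consistency} and \textit{continuity}) characterize the
\textit{geometric} rules. Under such a rule, every generation pools its income
with its inheritance, keeps a fixed (generation-specific) fraction of the pool,
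and bequeaths the rest.

The original proof, which is the only one we know of, works with the closed
formula for these rules. To verify the axioms, it establishes an identity
between sums and products, extends it to infinite products, and rearranges
double series. For the converse, it shows that generations with no current or
earlier income get nothing, proceeds from there by induction for streams that
vanish before some date, and reaches the remaining streams by approximation.

In this paper, we prove the same theorem without any of those steps. We use only
the recursion that links the pools of two consecutive generations. Summing it
gives an accounting identity, from which the axioms follow. For the converse,
the key observation is that feasibility and independence prevent any generation
from inheriting a debt. Consistency can thus be applied to every stream at every
date, \textit{without knowing what earlier generations received}, and there is
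no need for a starting date. It follows at once that the income at the disposal
of each generation obeys the same recursion, and summability provides the
initial condition. As no approximation of the past is involved, we also obtain a
second characterization, in which continuity is absent and independence refers
to the whole future stream.

Geometric rules had been studied before in finite populations. Hougaard et al.\
(2017) characterize them for revenue sharing in hierarchies, a setting to which
Arribillaga et al.\ (2026) add individual needs. Closest to our argument is the
river model of Mart\'{\i}nez and Moreno-Ternero (2026). They define geometric
rules by the finite version of equation (\ref{share}) below, and derive that
equation from their axioms by induction along the river. The absence of debts is
part of the definition of an allocation in their model.

Finally, we keep four ingredients from Algaba et al.\ (2026): the way of reading
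the fractions off a rule, the derivation of continuity from feasibility,
Proposition \ref{streams} below, and the successive use of consistency,
independence and scale invariance, which appears within their induction step.
All that we need is proved here.

\section{The model}

The model and the axioms are those of Algaba et al.\ (2026). Generations are
indexed by $\Z$. A \textbf{stream of income} is a sequence $r=(r_i)_{i\in\Z}$ of
non-negative numbers with a finite sum, and $L^1_+$ is the set of such streams.
An \textbf{allocation rule} is any map $\phi$ from $L^1_+$ to itself. We write
$e^i$ for the stream with one unit at $i$ and zero elsewhere, and $r^{\le j}$
for the stream obtained from $r$ by setting all incomes after $j$ to zero.

\medskip
\noindent\textbf{Geometric rules ($\phi^\lambda$)}: Given
$\lambda:\Z\to[0,1]$, for all $r\in L^1_+$ and $i\in\Z$,\footnote{An empty
product equals one. That $\phi^\lambda(r)$ is summable is checked in the proof of
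Theorem \ref{main}.}
\begin{equation}\label{def}
\phi^\lambda_i(r)=\lambda_i\,w_i(r),\qquad\text{where}\qquad
w_i(r)=\sum_{j\le i}r_j\prod_{k=j}^{i-1}(1-\lambda_k).
\end{equation}

The amount $w_i(r)$ is the pool of generation $i$. Directly from its definition,
\begin{equation}\label{rec}
w_{i+1}(r)=r_{i+1}+(1-\lambda_i)\,w_i(r)
\qquad\text{and}\qquad
0\le w_i(r)\le\sum_{k\le i}r_k .
\end{equation}
As $r$ is summable, the upper bound tends to zero when $i\to-\infty$.

\section{Axiomatic analysis}

\subsection{Axioms}

In the following axioms, $r,r'\in L^1_+$ and $j\in\Z$ are arbitrary. The first
two say that a rule creates no income and does not depend on the unit of
account.

\medskip
\noindent\textbf{Feasibility}: $\sum_{i\in\Z}\phi_i(r)\le\sum_{i\in\Z}r_i$.

\medskip
\noindent\textbf{Scale invariance}: $\phi(\alpha r)=\alpha\phi(r)$ for all
$\alpha\in\R_+$.

\medskip
\noindent The next two shield a generation from changes in one later income, and
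in all of them, respectively.

\medskip
\noindent\textbf{Independence of a future income}: If $r_k=r'_k$ for all
$k\ne j$, then $\phi_i(r)=\phi_i(r')$ for all $i<j$.

\medskip
\noindent\textbf{Independence of future income streams}: If $r_k=r'_k$ for all
$k<j$, then $\phi_i(r)=\phi_i(r')$ for all $i<j$.

\medskip
\noindent Given a rule $\phi$, the \textbf{disposable income} of generation $j$
is its own income plus whatever its predecessors leave:
\[
d_j(r)=r_j+\sum_{k<j}\bigl(r_k-\phi_k(r)\bigr)
      =\sum_{k\le j}r_k-\sum_{k<j}\phi_k(r).
\]
Let $r^j=(\ldots,0,0,d_j(r),r_{j+1},r_{j+2},\ldots)$, with $d_j(r)$ in position
$j$. This is what remains once the predecessors of $j$ have been paid. It lies
in $L^1_+$ exactly when $d_j(r)\ge0$.

\medskip
\noindent\textbf{Consistency}: If $r^j\in L^1_+$, then $\phi_i(r^j)=\phi_i(r)$
for all $i\ge j$.

\medskip
\noindent The last axiom refers to the taxicab norm,
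$\|x\|=\sum_{i\in\Z}|x_i|$.

\medskip
\noindent\textbf{Continuity}: If $(x^m)_{m\ge0}$ is a sequence in $L^1_+$ with
$\|x^m-r\|\to0$, then $\|\phi(x^m)-\phi(r)\|\to0$.

\subsection{Preliminary results}

We need two observations, each proved in a few lines in the appendix. The first
one is the recursion in (\ref{rec}), summed over the past.

\begin{proposition}\label{account}
For all $\lambda:\Z\to[0,1]$, $r\in L^1_+$ and $j\in\Z$,
\[
w_j(r)+\sum_{k<j}\phi^\lambda_k(r)=\sum_{k\le j}r_k .
\]
\end{proposition}

The second one is the first part of Proposition 3 in Algaba et al.\ (2026).

\begin{proposition}\label{streams}
A continuous rule that satisfies independence of a future income also satisfies
independence of future income streams.
\end{proposition}

\subsection{The main result}

\begin{theorem}[Algaba et al., 2026]\label{main}
The geometric rules are precisely the allocation rules that satisfy feasibility,
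scale invariance, independence of a future income, consistency and continuity.
\end{theorem}

\begin{proof}
Consider a geometric rule $\phi^\lambda$. By (\ref{def}), $\phi^\lambda_i(r)$ is
linear in $(r_k)_{k\le i}$, with non-negative coefficients, and involves no later
income. This gives \textit{scale invariance} and both \textit{independence}
axioms. Dropping the term $w_j(r)\ge0$ in Proposition \ref{account} and letting
$j\to+\infty$ gives \textit{feasibility}, and in particular
$\phi^\lambda(r)\in L^1_+$. \textit{Continuity} follows because, with
$z_k=|r_k-r'_k|$, the triangle inequality and feasibility yield
\[
\|\phi^\lambda(r)-\phi^\lambda(r')\|\le\|\phi^\lambda(z)\|\le\|z\|=\|r-r'\|.
\]
Finally, $w_j(r^j)=d_j(r)=w_j(r)$, by (\ref{def}) and Proposition \ref{account},
respectively. As $r^j$ and $r$ agree after $j$, the recursion in (\ref{rec})
gives $w_i(r^j)=w_i(r)$ for all $i\ge j$, whence \textit{consistency}.

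\medskip
Conversely, suppose that $\phi$ satisfies the five axioms. By Proposition
\ref{streams}, it satisfies independence of future income streams
(\textit{independence}, for short). Set $\lambda_i=\phi_i(e^i)$, which
feasibility places in $[0,1]$. Fix any $r\in L^1_+$, and write $d_i=d_i(r)$ and
$w_i=w_i(r)$.

\medskip
\noindent\textbf{Step 1}. \textit{Each generation $i$ keeps the fraction
$\lambda_i$ of $d_i$.} By independence, and feasibility at $r^{\le i}$,
\[
\sum_{k<i}\phi_k(r)=\sum_{k<i}\phi_k(r^{\le i})\le\sum_{k\le i}r_k .
\]
That is, $d_i\ge0$, and so $r^i\in L^1_+$. Consistency, independence and scale
invariance, in this order, now give
\begin{equation}\label{share}
\phi_i(r)=\phi_i(r^i)=\phi_i(d_ie^i)=\lambda_id_i .
\end{equation}

\noindent\textbf{Step 2}. \textit{For each $i$, $d_i=w_i$.} By definition,
$d_{i+1}=r_{i+1}+d_i-\phi_i(r)$ and $d_i\le\sum_{k\le i}r_k$. Hence, by Step 1,
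\[
d_{i+1}=r_{i+1}+(1-\lambda_i)\,d_i
\qquad\text{and}\qquad
0\le d_i\le\sum_{k\le i}r_k ,
\]
exactly as in (\ref{rec}). Subtracting the two recursions, we get
$d_{i+1}-w_{i+1}=(1-\lambda_i)(d_i-w_i)$, so that $|d_i-w_i|$ is non-increasing
in $i$. Thus, for every $m\le i$,
\[
|d_i-w_i|\le|d_m-w_m|\le\sum_{k\le m}r_k .
\]
Letting $m\to-\infty$ gives $d_i=w_i$.

\medskip
Equation (\ref{share}) now reads $\phi_i(r)=\lambda_iw_i=\phi^\lambda_i(r)$.
\end{proof}

\section{Further insights}

In the converse above, continuity served only to invoke Proposition
\ref{streams}: Steps 1 and 2 make no use of it. We also saw that geometric rules
satisfy independence of future income streams. We have therefore proved the
following result as well.

\begin{theorem}\label{nocont}
The geometric rules are precisely the allocation rules that satisfy feasibility,
scale invariance, independence of future income streams and consistency. In
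particular, these four axioms imply continuity.
\end{theorem}

The original argument does not yield Theorem \ref{nocont}, because it calls on
continuity a second time, to handle streams with positive incomes arbitrarily
far in the past.

Algaba et al.\ (2026) also study \textit{sup-continuity} and \textit{point-wise
continuity}. These axioms replace taxicab convergence, for streams and
allocations alike, by uniform and by coordinate-wise convergence, respectively.
The truncations $r^{\le m}$ tend to $r$ in both senses as $m\to+\infty$. Either
axiom thus gives $\phi_i(r^{\le m})\to\phi_i(r)$, which is all that the proof of
Proposition \ref{streams} asks of continuity. Theorem \ref{nocont} then has the
following consequence.

\begin{corollary}\label{other}
Let $\phi$ satisfy feasibility, scale invariance, independence of a future
income and consistency. If $\phi$ is sup-continuous or point-wise continuous,
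then it is a geometric rule.
\end{corollary}

Corollary \ref{other} is one part of Theorems 2 and 3 in Algaba et al.\ (2026).
Those theorems also identify the geometric rules that have each continuity
property, a question we do not revisit.

\section{Discussion}

We have derived the characterization of geometric rules from a single recursion.
The argument separates the roles of the two infinite ends of time. The unbounded
past requires no continuity axiom: the income generated before a remote date is
negligible, and the recursion never amplifies a discrepancy. The unbounded future
matters because changing incomes one at a time never changes infinitely many of
them. Continuity is needed only to bridge that gap. Once independence is stated
for whole streams, which makes no difference in a finite population, Theorem
\ref{nocont} matches the characterization of Mart\'{\i}nez and Moreno-Ternero
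(2026) axiom by axiom, with feasibility standing in for the constraints built
into their notion of a rule.

\section{Appendix}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{account}]
The recursion in (\ref{rec}) can be written as
$w_{k+1}(r)-w_k(r)+\phi^\lambda_k(r)=r_{k+1}$. Summing over $m\le k<j$,
\[
w_j(r)-w_m(r)+\sum_{m\le k<j}\phi^\lambda_k(r)=\sum_{m<k\le j}r_k .
\]
Let $m\to-\infty$. By the bound in (\ref{rec}), $w_m(r)\to0$, and the identity
follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{streams}]
Fix $r\in L^1_+$ and $i\in\Z$. For $m\ge i$, the streams $r^{\le m}$ and
$r^{\le m+1}$ differ at most at generation $m+1>i$. Hence $\phi_i(r^{\le m})$
takes the same value for all $m\ge i$. As $\|r^{\le m}-r\|\to0$ when
$m\to+\infty$, continuity gives $\phi_i(r)=\phi_i(r^{\le i})$. So $\phi_i(r)$
depends only on the incomes up to $i$, as required.
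\end{proof}

\subsection{Logical independence of the axioms in Theorems \ref{main} and
\ref{nocont}}

The following examples play no part in the proofs. Each has the form
$\phi(r)=f(r)e^0$, and we write $s(r)=\sum_{k\le0}r_k$. Such a rule is consistent
whenever $f(r)$ depends only on $s(r)$ and $(r_k)_{k>0}$. Indeed, passing from
$r$ to $r^j$ preserves these data if $j\le0$, whereas all generations $i\ge j$
get zero if $j>0$. The first four rules are continuous, and each violates just
one axiom of each theorem.
\begin{itemize}
\item With $f(r)=2s(r)$, feasibility fails.
\item With $f(r)=\min\{1,s(r)\}$, scale invariance fails.
\item With $f(r)=s(r)+r_1$, independence fails, in either version.
\item With $f(r)=r_0$, consistency fails: for $r=e^{-1}$ we have $r^0=e^0$, so
that $\phi_0(r)=0$ and $\phi_0(r^0)=1$.
\item Let $f(r)=s(r)$ if $r_k>0$ for infinitely many $k>0$, and $f(r)=0$
otherwise. This rule violates independence of future income streams and
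continuity, but meets the other four axioms of Theorem \ref{main}. In
particular, independence of a future income would not suffice in Theorem
\ref{nocont}.
\end{itemize}

\begin{thebibliography}{9}
\bibitem{AMRS} Algaba, E., Moreno-Ternero, J.D., R\'emila, E., Solal, P. (2026).
Intergenerational geometric transfers of income. ArXiv 2603.09280.
\bibitem{AMN} Arribillaga, R.P., Moreno-Ternero, J.D., Neme, P. (2026). Sharing
the proceeds from a hierarchical venture when agents have needs. ArXiv
2604.18108.
\bibitem{D} Diamond, P. (1965). The evaluation of infinite utility streams.
\textit{Econometrica} 33, 170--177.
\bibitem{HMTO} Hougaard, J.L., Moreno-Ternero, J.D., Tvede, M., \O sterdal, L.P.
(2017). Sharing the proceeds from a hierarchical venture. \textit{Games and
Economic Behavior} 102, 98--110.
\bibitem{K} Koopmans, T. (1960). Stationary ordinal utility and impatience.
\textit{Econometrica} 28, 287--309.
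\bibitem{MM} Mart\'{\i}nez, R., Moreno-Ternero, J.D. (2026). The geometric
adjudication of water rights in international rivers. ArXiv 2601.04150.
\end{thebibliography}

\end{document}
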